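# Combining dynamic probabilistic forecasts without observing the outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several experts with private information publish ideal probabilistic forecasts with lead time $T$ in a non-stationary environment. We ask whether a user who reads these forecasts, but never sees an outcome and does not know the underlying distribution, can score as well as the best expert. The natural candidate, the ideal forecast given the published forecasts, may fail. We show that an explicit rule based only on the sharpness of the experts succeeds almost surely.

We then determine the cost of not seeing the outcomes. For every bounded strictly proper scoring rule, the minimax regret against $J$ experts over $n$ days has order
$$\min\Big\{n,\ \sqrt{nT}\,\big(\sqrt{\log J}\,\log(n/T)+\log J\big)\Big\}.$$
For the Brier score and two experts, it is equivalent to $\sqrt{nT}\,\log n/\sqrt{32\pi^3}$, whereas it stays bounded when the outcomes are observed.

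**Keywords:** dynamic probabilistic forecast; scoring rules; forecast combination; sharpness; minimax regret.

## 1 Introduction

Scoring rules rank probabilistic forecasts by comparing them with observations (Gneiting and Raftery, 2007). Modeste, Dombry and Fougères, hereafter MDF, study this ranking in the long run, for forecasts with a lead time and without stationarity. In their Section 4.1.3, $J$ experts have private information and publish their forecasts. MDF conclude that the published forecasts can be turned into a new one that scores at least as well as every expert. The public filtration they use contains no observation. Their argument does not cover such a filtration (see Example 1), but it raises a question. Can one match the best expert without ever seeing an outcome, and at what cost?

When outcomes are observed, this is prediction with expert advice (Cesa-Bianchi and Lugosi, 2006); see Weinberger and Ordentlich (2002) for delays and Babichenko and Garber (2018) for Bayesian experts. Without outcomes, Arieli et al. (2018) and de Oliveira et al. (2021) treat a single period. Liu and Helmbold (2020) obtain regret bounds when a consensus of the experts is a suitably noisy copy of the outcome. The closest work is Guo et al. (2026), on the aggregation of calibrated experts against a max-min benchmark. They show that regret to this benchmark can be linear if the forecasts arrive in an arbitrary order. We make no assumption on the dynamics or on the dependence between experts. We assume only that each expert is ideal for some information that includes the past outcomes. To our knowledge, the regret in this setting has not been determined before.

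Section 2 presents the model. In Section 3, Theorem 1 gives an explicit rule that matches the best expert almost surely. It applies to the CRPS and to the Energy Score. In Section 4, Theorem 2 gives the minimax regret up to constants, jointly in $n$, $J$ and $T$, and Theorem 3 gives the exact constant for the Brier score with two experts. The proofs are gathered in Section 5.

## 2 Public forecasts and blind combination

### 2.1 Mathematical model

Let $\mathcal Y$ be a Polish space and $S$ a measurable proper scoring rule on a convex class $\mathcal L\subset\mathcal P(\mathcal Y)$. Lower scores are better. The *entropy* $H(F)=\int S(F,y)\,\mathrm dF(y)$ is the score that the forecast $F$ expects for itself.

**Model 1.** A probability space carries:

- a sequence $(Y_t)_{t\ge1}$ of $\mathcal Y$-valued outcomes;
- filtrations $(\mathcal F^j_t)_{t\ge1}$, $1\le j\le J$, to each of which $(Y_t)$ is adapted;
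- the ideal forecasts $F^j_t\in\mathcal L$, where $F_t^j$ is the conditional law of $Y_{t+T}$ given $\mathcal F^j_t$.

We write
$$\ell^j_t=S(F^j_t,Y_{t+T}),\qquad h^j_t=H(F^j_t),\qquad e^j_t=\ell^j_t-h^j_t,$$
and drop the index $j$ for the corresponding vectors of $\mathbb R^J$. Along each residue class modulo $T$, the errors $(e^j_t)$ are martingale differences in the filtration of expert $j$. There need not be a single filtration in which this holds for all $j$.

**Definition 1.** *A blind rule issues at time $t$ a forecast $A_t$ that is a measurable function of $(F^j_s)_{s\le t,\,j\le J}$ and of an independent random seed. Its regret is*
$$R_n=\sum_{t=1}^nS(A_t,Y_{t+T})-\min_{j\le J}\sum_{t=1}^n\ell^j_t .$$
*The minimax regret is $V_n(J,T)=\inf\sup\mathbb E[R_n]$, where the infimum is over blind rules and the supremum is over instances of Model 1.*

### 2.2 Examples

**Example 1.** The combination proposed by MDF is the conditional law of $Y_{t+T}$ given the published forecasts. It can lose against every expert.

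Take $\mathcal Y=\{0,1\}$, $T=1$ and the Brier score $S(p,y)=(p-y)^2$. Let $s^1_t,s^2_t$ be independent fair signs, and let $\Theta$ be an independent sign with mean $1/2$. Given these variables, the $Y_{t+1}$ are independent with means
$$q_t=\tfrac12+\tfrac1{10}(s^1_t+s^2_t)+\tfrac3{10}\Theta s^1_ts^2_t .$$
Expert $j$ sees its own signs and the past outcomes, and so forecasts $1/2+s^j_t/10$. The public ideal forecast is obtained from $q_t$ by replacing $\Theta$ with $1/2$.

On the event $\Theta=-1$, which has probability $1/4$, the long-run score of this forecast exceeds that of $q_t$ by $0.45^2=0.2025$. For each expert the excess is only $0.1^2+0.3^2=0.1$. The proof of Theorem 1 in MDF uses that the outcomes are adapted to the filtration, which fails here. See van Handel (2014) for other failures of pathwise optimality under partial information.

**Example 2.** On $\mathbb R^d$, consider the Energy Score $S(F,y)=\mathbb E\|X-y\|-\frac12\mathbb E\|X-X'\|$, with $X,X'$ independent of law $F$. For $d=1$ this is the CRPS. It is convex in $F$, and $H(F)=\frac12\mathbb E\|X-X'\|$. Since $0\le S(F,y)\le\mathbb E\|X-y\|$, we have $\mathbb E[(\ell^j_t)^2]\le2\,\mathbb E[\operatorname{tr}\operatorname{Cov}(F^j_t)]$.

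## 3 Matching the best expert

The entropies are public, and $h^j_t$ is an unbiased estimate of $\ell^j_t$. This suggests favouring sharp experts, in the spirit of Gneiting et al. (2007). The difficulty is selection bias. The weight given to expert $j$ depends on the forecasts of its rivals, and these may anticipate $e^j_t$.

We control this bias by passing the entropies through a filter with long memory:
$$Z^j_t=h^j_t+\sum_{k=1}^{t-1}\frac{Z^j_{t-k}}{k(k+1)},\qquad w^j_t=\frac{\exp(-Z^j_t/\sqrt{Tt})}{\sum_i\exp(-Z^i_t/\sqrt{Tt})}.\tag{1}$$
At time $t$ the rule copies expert $j$ with probability $w^j_t$, using independent draws. This is a geometric variant of the mixing of past posteriors of Bousquet and Warmuth (2002), applied to entropies instead of scores.

**Theorem 1.** *In Model 1, assume that $\mathbb E[(\ell^j_t)^2]\le\sigma^2$ for all $t,j$. Then rule (1) satisfies*
$$\mathbb E\Big[\max_{k\le n}R_k^+\Big]\le C\sqrt{nT}\,\log(2n),\qquad n\ge1,$$
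*where $C$ depends only on $J$ and $\sigma$. Moreover $R_n^+=O(\sqrt n\log^3n)$ almost surely. In particular, for every $j$,*
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\big(S(F^j_t,Y_{t+T})-S(A_t,Y_{t+T})\big)\ge0\quad a.s.$$
*If $S$ is convex in the forecast, the same holds for the linear pool $A_t=\sum_jw^j_tF^j_t$.*

The conclusion sought by MDF therefore holds for ideal experts who see the outcomes, and it requires no knowledge of the model. In Example 2, bounded expected predictive variances are enough.

## 4 The cost of not seeing the outcomes

### 4.1 Minimax rate

**Theorem 2.** *Let $\mathcal Y$ have at least two points, and let $S$ be strictly proper on $\mathcal P(\mathcal Y)$ with values in $[0,1]$. There exist a universal constant $C$, and constants $c>0$ and $n_0\ge 2$ depending only on $S$, such that for all $J\ge2$, $T\ge1$ and $n\ge n_0T$,*
$$c\le\frac{V_n(J,T)}{\min\big\{n,\ \sqrt{nT}\,(\sqrt{\log J}\,\log(n/T)+\log J)\big\}}\le C .$$

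Rule (1) thus has the optimal order in $n$ for fixed $J$ and $T$. The optimal dependence on $J$ and $T$ is obtained from the minimax theorem, and we have no simple rule that attains it.

A user who sees the outcomes can guarantee regret $O(\sqrt{nT\log J})$. Blindness multiplies this rate by $\log(n/T)$. It also adds a term in $\log J$, which dominates when the experts are very numerous.

**Remark 1.** Both effects vanish if the experts read one another's forecasts with delay $T$. Weights computed from $(h_s)_{s\le t-T}$ are then known to every expert, so $\mathbb E\langle w_t,e_t\rangle=0$. Delayed exponential weights on the entropies then have expected regret $O(\sqrt{nT\log J})$.

### 4.2 Exact constant for the Brier score

**Theorem 3.** *For the Brier score on $\{0,1\}$ and every fixed $T\ge1$,*
$$\lim_{n\to\infty}\frac{V_n(2,T)}{\sqrt{nT}\,\log n}=\frac1{\sqrt{32\pi^3}} .$$

With observed outcomes, the regret for this score is $O(T)$ at every horizon (Cesa-Bianchi and Lugosi, 2006, Chapter 3, applied to each residue class).

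The constant is the product $\frac14\cdot\sqrt{2/\pi}\cdot\frac1\pi\cdot\frac12$. The first factor is the largest standard deviation of the score of an ideal forecast, and the second is the mean absolute value of a standard normal variable. The third comes from the triangular truncation of the Hilbert matrix, whose logarithmic growth is classical (Kwapień and Pełczyński, 1970). The last appears because only the time scales between $\sqrt n$ and $n$ contribute.

## 5 Proofs

We write $\mathrm{KL}(u,w)=\sum_ju^j\log(u^j/w^j)$. We use the inequalities $\|u-w\|_1^2\le2\,\mathrm{KL}(u,w)$ and $\sum_j(\sqrt{u^j}-\sqrt{w^j})^2\le\mathrm{KL}(u,w)$. The constants $c,C$ may change from line to line.

### 5.1 Proof for Section 3

*Proof of Theorem 1.* Put $a_k=1/(k(k+1))$ and $\lambda_t=\sqrt{Tt}$, and let $w_0$ be uniform. Set $\lambda_{t,s}=\lambda_sa_{t-s}$ for $1\le s<t$, and $\lambda_{t,0}=\lambda_t-\sum_{s=1}^{t-1}\lambda_{t,s}\ge0$.

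*The entropies.* By (1), $h_t=\sum_{s=0}^{t-1}\lambda_{t,s}(\log w_s-\log w_t)$ up to a constant vector. For any probability vector $u$, it follows that
$$\langle h_t,w_t-u\rangle=\sum_{s=0}^{t-1}\lambda_{t,s}\big(\mathrm{KL}(u,w_s)-\mathrm{KL}(u,w_t)-\mathrm{KL}(w_t,w_s)\big).$$
Sum over $t\le n$. For $s\ge1$, the coefficient of $\mathrm{KL}(u,w_s)$ is $-\lambda_s/(n-s+1)$. The coefficients for $0\le s\le n$ add up to zero. Hence
$$\sum_{t\le n}\langle h_t,w_t-u\rangle\le\lambda_n(1+\log n)\log J-\sum_{1\le s<t\le n}\lambda_{t,s}\mathrm{KL}(w_t,w_s).\tag{2}$$

*The errors.* The negative term in (2) will absorb the selection bias. For a dyadic interval $I=(i2^l,(i+1)2^l]$, let $M_I=\sum_{t\in I}e_t$ and let $\bar w_I$ be the average of $w_t$ over $I$. If $I$ has halves $I_-,I_+$, put
$$D_I=M_{I_+}-M_{I_-},\qquad \eta_I=\frac2{|I|}\sum_{s\in I_-}\frac1{\lambda_s},\qquad E_I=\sum_{s\in I_-,\,t\in I_+}\lambda_{t,s}\mathrm{KL}(w_t,w_s).$$
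Let $\mathcal D_n$ be the partition of $[1,n]$ into dyadic intervals of distinct lengths. The Haar expansion gives
$$\sum_{t\le n}\langle w_t,e_t\rangle=\sum_{I\in\mathcal D_n}\langle\bar w_I,M_I\rangle+\sum_{I\subset[1,n],\,|I|\ge2}\tfrac12\langle\bar w_{I_+}-\bar w_{I_-},D_I\rangle .$$
Within $I$ we have $a_{t-s}\ge|I|^{-2}$, so the Cauchy–Schwarz inequality yields $\|\bar w_{I_+}-\bar w_{I_-}\|_1^2\le8\eta_IE_I$. Each term of the last sum is thus at most $E_I+\frac12\eta_I\|D_I\|_\infty^2$. A pair $s<t$ contributes to at most one $E_I$. Together with (2), this gives
$$\sum_{t\le n}\langle w_t,\ell_t\rangle-\min_j\sum_{t\le n}\ell^j_t\le\lambda_n(1+\log n)\log J+\frac12\sum_{I\subset[1,n]}\eta_I\|D_I\|_\infty^2+2\sum_{I\in\mathcal D_n}\|M_I\|_\infty .$$

*Moments.* Splitting into residue classes shows that $\mathbb E\|M_I\|_\infty^2$ and $\mathbb E\|D_I\|_\infty^2$ are at most $JT\sigma^2|I|$. Take the maximum over $n\le2^r$. The first sum on the right then has expectation at most
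$$2rJT\sigma^2\sum_{s\le2^r}\lambda_s^{-1}\le4rJ\sigma^2\sqrt{T2^r}.$$
The second is at most $\sum_{l=0}^r(\sum_{I\subset[1,2^r],\,|I|=2^l}\|M_I\|^2_\infty)^{1/2}$, whose expectation is at most $(r+1)\sigma\sqrt{JT2^r}$.

By Doob's inequality, the random choice of an expert adds at most $2\sigma\sqrt{J2^r}$ to the expected maximum. For a convex score, the linear pool scores at most $\langle w_t,\ell_t\rangle$. This proves the bound in expectation.

Finally, $\mathbb P(\max_{k\le2^r}R_k>2^{r/2}r^3)=O(r^{-2})$, and the Borel–Cantelli lemma gives the almost sure bound. □

### 5.2 Upper bounds of Section 4

We first dualize and follow the posterior law of the best expert, as in Abernethy et al. (2009) and Russo and Van Roy (2016).

**Lemma 1.** *Let $n\ge T$. Take $\kappa=0$ for a general score with values in $[0,1]$, or $\kappa=1$ for the Brier score. Then*
$$V_n(J,T)\le C\sqrt{nT\log(2J)}+\sup\sum_{t\le n}\sum_{j\le J}\mathbb E\big[w^j_t\big(e^j_t-\kappa\,\mathbb E[e^j_t\mid\mathcal P_t]^2\big)\big].$$
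*The supremum is over instances of Model 1, filtrations $(\mathcal P_t)$, and $(\mathcal P_t)$-martingales $(w_t)$ of probability vectors.*

*Proof.* For $\kappa=0$, allow the rule to see only the entropies rounded to multiples of $1/n$, and require it to copy an expert. For $\kappa=1$, it sees the forecasts rounded in the same way and issues a multiple of $1/n$. In both cases there are finitely many deterministic rules.

A mixture of two instances is an instance, since the coin that selects between them can be revealed to the experts. By the minimax theorem, it suffices to bound the regret of the best such rule for a known instance.

Let $(\mathcal P_t)$ be generated by the rounded data, and put $\varepsilon_t=\mathbb E[e_t\mid\mathcal P_t]$. There is a $\mathcal P_t$-measurable $\tilde h_t$ with $\|\tilde h_t-h_t\|_\infty\le1/n$. The least conditional expected score $m_t$ available at time $t$ satisfies, for every $j$,
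$$m_t\le\tilde h^j_t+\varepsilon^j_t-\kappa(\varepsilon^j_t)^2+C/n.\tag{3}$$
For $\kappa=0$ this follows by copying expert $j$. For $\kappa=1$, let $q=\mathbb E[Y_{t+T}\mid\mathcal P_t]$ and let $\tilde p$ be the rounded forecast of expert $j$. Up to $O(1/n)$,
$$m_t=q(1-q),\qquad \tilde h^j_t+\varepsilon^j_t=q(1-q)+(q-\tilde p)^2,\qquad \varepsilon^j_t=(1-2\tilde p)(q-\tilde p),$$
which gives (3).

Let $w_t$ be the conditional law, given $\mathcal P_t$, of the expert who is best at time $n$. Then
$$\mathbb E\min_j\sum_t\ell^j_t\ge\sum_t\mathbb E\langle w_t,\tilde h_t\rangle-1-\mathbb E\max_j\Big|\sum_te^j_t\Big|.$$
The last expectation is at most $C\sqrt{nT\log(2J)}$, by the Azuma–Hoeffding inequality on each residue class. Average (3) with the weights $w_t$, sum over $t$ and subtract. □

The next two lemmas bound the correlation between martingales of unrelated filtrations. The first starts from a dyadic decomposition of Rademacher–Menshov type.

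**Lemma 2.** *Let $(w_t)_{0\le t<n}$ be a martingale of probability vectors in $\mathbb R^J$. Let each $(e^j_t)$ be a martingale difference sequence in its own filtration, with $|e^j_t|\le1$. With $p=\log(2J)$,*
$$\sum_t\mathbb E\langle w_t,e_t\rangle\le C\sqrt n\,\big(\sqrt p\,\log(2n)+p\big).$$

*Proof.* Padding with zero errors, assume that $n$ is a power of two. For a dyadic $\tau<n$, set $k=n/\tau$, $v_i=w_{i\tau}$, $M_i=\sum_{i\tau\le t<(i+1)\tau}e_t$ and
$$Q_k=\mathbb E\sum_{i=1}^{k-1}\sum_j|v^j_i-v^j_{i-1}|\,|M^j_i| .$$
Expanding $w_t-w_0$ along the binary digits of $t$ gives $\sum_t\mathbb E\langle w_t,e_t\rangle\le C\sqrt{np}+\sum_kQ_k$.

Given its own past, $M^j_i$ is sub-Gaussian with variance proxy $\tau$. Hence $\mathbb E\exp(\sum_{i\in G}(M^j_i)^2/4\tau)\le2^{|G|/2}$ for every set $G$ of indices. Consequently
$$\mathbb E\max_j\sum_{i\in G}(M^j_i)^2\le4\tau(p+|G|),\qquad\mathbb E\|M_i\|_\infty^4\le C\tau^2p^2.\tag{4}$$
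For $k\le p$, this yields $Q_k\le Ck\sqrt{\tau p}=Cp\sqrt n\,(k/p)^{1/2}$.

Now let $k>p$. The quantity $\mathbb E\,\mathrm{KL}(v_b,v_a)$ is the expected decrease of Shannon entropy between times $a\le b$. It is therefore additive over consecutive intervals, with total at most $p$. Since $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, the Cauchy–Schwarz inequality gives
$$Q_k^2\le2p\,W,\qquad W=\mathbb E\sum_{i,j}(v^j_i+v^j_{i-1})(M^j_i)^2 .$$

Let $g=\lceil p^{1/3}k^{2/3}\rceil\le k$. Cut the indices into at most $g$ intervals $G=(a,b]$ of length at most $2k/g$, and put $\kappa_G=\mathbb E\,\mathrm{KL}(v_b,v_a)$. On $G$, replace $v_i$ and $v_{i-1}$ by $v_a$, using $\mathbb E\|v_i-v_a\|_1^2\le2\kappa_G$ for $a\le i\le b$. By (4),
$$W\le C\tau\sum_G\big(p+|G|+|G|\,p\sqrt{\kappa_G}\big)\le C\tau\big(gp+k+kp\sqrt{p/g}\big)\le Cn\big(1+p\,(p/k)^{1/3}\big).$$
Thus $Q_k\le C\sqrt{np}+Cp\sqrt n\,(p/k)^{1/6}$. Summing over dyadic $k$ completes the proof. □

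For the exact constant we combine two known devices. One is the square root of the summation matrix, used for private counting by Fichtenberger et al. (2023). The other is the central limit argument of De Meyer (1998) for the maximal variation of a bounded martingale (Mertens and Zamir, 1977).

**Lemma 3.** *Let $(w_t)_{t\le n}$ be a $[0,1]$-valued $(\mathcal P_t)$-martingale. Let $(e_t)$ be martingale differences in another filtration, with $|e_t|\le1$ and conditional variances at most $\sigma^2$, where $\sigma>0$. Put $\varepsilon_t=\mathbb E[e_t\mid\mathcal P_t]$. Then, uniformly over such processes,*
$$\sum_{t\le n}\mathbb E[w_t(e_t-\varepsilon_t^2)]\le\Big(\frac\sigma{(2\pi)^{3/2}}+o(1)\Big)\sqrt n\,\log n .$$

*Proof. Short scales.* Cut time into cells of length $\tau=\lceil\sqrt n\rceil$. Let $s$ be the first time of the cell containing $t$, and let $\Delta=\sqrt{w_t}-\sqrt{w_s}$. Then
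$$(w_t-w_s)\varepsilon_t-w_t\varepsilon_t^2=2\Delta\sqrt{w_t}\,\varepsilon_t-w_t\varepsilon_t^2-\Delta^2\varepsilon_t\le2\Delta^2 .$$
Moreover $\mathbb E\Delta^2\le\mathbb E[w_t\log w_t-w_s\log w_s]$, and the sum of these bounds over $t$ is at most $\tau$. It remains to bound $\sum_i\mathbb E[v_iM_i]$, where $v_i$ is the first value of $w$ in cell $i$ and $M_i$ is the sum of the errors in that cell.

*Factorization.* Fix an integer $K$. After padding, arrange the cells into $K$ consecutive groups of $L=\lceil n/(\tau K)\rceil$ cells. Within a group, number the cells $1,\dots,L$, and set $d_1=0$ and $d_i=v_i-v_{i-1}$.

Let $B$ be the lower triangular matrix with entries $B_{ik}=f_{i-k}$, where $f_k=4^{-k}\binom{2k}k\sim(\pi k)^{-1/2}$. Then $B^2$ is the lower triangular matrix of ones, so
$$\sum_iv_iM_i=v_1\sum_iM_i+\langle Bd,y\rangle,\qquad y=B^\top M.$$
The first term has expectation $O(\sqrt n)$. The rows and columns of $B$ have squared norm at most
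$$\beta=\sum_{k<L}f_k^2\sim\frac{\log n}{2\pi}.$$
In particular $\mathbb E\|Bd\|^2\le\beta$, because the $d_i$ are orthogonal.

Since $(BB^\top)_{ik}\le C\log(2L/(1+|i-k|))$, the Hilbert–Schmidt norm of $BB^\top$ is $O(L)$. Subtract from $\|y\|^2$ the quantity $\sum_i(BB^\top)_{ii}\mathbb E[M_i^2\mid\text{own past}]$, which is at most $\rho^2:=\sigma^2\tau L\beta$. The remainder is a sum of martingale differences, with $L^2$ norm at most $C\tau\|BB^\top\|_{HS}$. Hence
$$\mathbb E(\|y\|-\rho)_+^2\le\mathbb E(\|y\|^2-\rho^2)_+\le C\tau L .$$
With $z=y/\max(\rho,\|y\|)$, we obtain $\mathbb E\langle Bd,y\rangle\le\rho\,\mathbb E\langle Bd,z\rangle+O(\sqrt{n\log n})$.

*Central limit step.* Let $z_i$ be the conditional expectation of $z$ given $\mathcal P_t$ at the first time $t$ of cell $i$. Let $B_i$ be the $i$th column of $B$, and define
$$X=\beta^{-1/2}\sum_{i=2}^L\langle B_i,z_i-z_{i-1}\rangle .$$
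By orthogonality of martingale increments, $\mathbb E\langle Bd,z\rangle=\sqrt\beta\,\mathbb E[w_nX]$.

The variables $X_1,\dots,X_K$ obtained from the $K$ groups are martingale differences. Since $\|z\|\le1$, their conditional variances are at most $1$. Their fourth moments are bounded by a universal constant, by Burkholder's inequalities applied to $X$ and to $(z_i)$.

Let $G$ be standard normal and $\psi_k(x)=\mathbb E(x+(K^{3/4}+K-k)^{1/2}G)_+$. These functions are convex, $|\psi_k'''|\le CK^{-3/4}$, and $\psi_{k-1}(x)=\mathbb E\psi_k(x+G)$. Taylor's formula gives
$$\mathbb E\psi_k(X_1+\dots+X_k)\le\mathbb E\psi_{k-1}(X_1+\dots+X_{k-1})+CK^{-3/4}.$$
It follows that
$$\mathbb E\Big[w_n\sum_kX_k\Big]\le\mathbb E\Big(\sum_kX_k\Big)_+\le\sqrt{K/2\pi}+CK^{1/4}.$$
Finally, $\rho\sqrt{\beta K}\sim\sigma\sqrt n\,\log n/(2\pi)$. Let $n\to\infty$ and then $K\to\infty$. □

*Proof of the upper bounds in Theorems 2 and 3.* Split the sum in Lemma 1 into $T$ residue classes, each with at most $\lceil n/T\rceil$ terms. Lemma 2 and the trivial bound $V_n\le n$ give the upper bound of Theorem 2.

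For the Brier score, the conditional variance of $e^j_t$ has the form $p(1-p)(1-2p)^2\le1/16$. Apply Lemma 3 with $\sigma=1/4$ to each class and to each of the two experts. The resulting constant is $\frac12(2\pi)^{-3/2}=(32\pi^3)^{-1/2}$. □

### 5.3 Lower bounds of Section 4

We use two points of $\mathcal Y$, labelled $0$ and $1$, and identify a forecast supported on them with its mass at $1$. Until the final step, $T=1$ and $\xi_t=Y_{t+1}$. Constants may now depend on $S$. Let
$$\underline V_n(J)=\sup_{\text{instances}}\ \inf_{\text{rules}}\ \mathbb E[R_n]\le V_n(J,1).$$

**Streams.** A *stream* is a random sequence of confidences $c_t\in[0,1]$ and hits $X_t\in\{0,1\}$. The outcomes $\xi_t$ are fair independent bits, independent of all streams. A stream guesses $\xi_t$ if $X_t=1$ and $1-\xi_t$ otherwise, and its forecast puts mass $c_t$ on the guess.

A day with $c_t=1/2$ is *silent*. The hit on such a day does not affect the forecast, and we omit it when speaking of the law of the stream. A stream is *honest* if, given all its confidences, its hits on non-silent days are independent with means $c_t$.

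Honesty depends only on the law of the stream and is preserved by mixtures. An honest stream is ideal for the filtration generated by all its confidences, its forecasts so far and the past outcomes. Any coupling of honest streams is therefore an instance of Model 1. Unused days can be made silent for everyone, and no rule gains on them in expectation.

Averaged over $\xi_t$, the score of a stream is $s(c_t,X_t)$, where $s(c,x)=\frac12[S(c,x)+S(1-c,1-x)]$. Extend $s$ affinely in its second argument:
$$s(c,r)=s(c,0)-r\,g(c),\qquad g(c)=s(c,0)-s(c,1).$$
Strict propriety makes $g$ strictly increasing on $[0,1]$, with $g(1/2)=0$ and $|g|\le1$. Set $g=-1$ on $(-\infty,0)$ and $g=1$ on $(1,\infty)$.

Let $\alpha$ be affine, with slope in $[-1,1]$ and $\alpha(r)\ge s(r,r)$ on $[0,1]$. Then
$$s(c,r)-\alpha(r)\le d(c,r):=(r-c)(g(r)-g(c)),\qquad c\in[0,1],\ r\in\mathbb R.\tag{5}$$
For $r\in[0,1]$ this follows from $s(c,c)\le s(r,c)$. For other $r$ it follows from $s(c,c)\le\alpha(c)$.

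Fix a point $c_*\in(1/2,1)$ at which $g$ is differentiable. As $g$ is bounded,
$$d(c,r)\le C\big((c-c_*)^2+(r-c_*)^2\big).\tag{6}$$

**Hiding a difference of hits.** We now couple two streams so that they have different numbers of hits at confidence close to $c_*$, although their forecasts nearly agree every day. The difference is carried along a ladder of confidences down to $1/2$, where it disappears.

Put $\eta=(1-c_*)/6$. Choose integers $M,m,\tau$ such that
$$\delta:=(c_*-\tfrac12)/M\le\eta,\qquad m\delta\ge1,\qquad3Mm\le\tau .$$
Set $u_k=1/2+k\delta$ and $x_k=\lfloor mu_k\rfloor$. We use $N$ blocks of $\tau+(3M-2)m$ days, with at most $n$ days in total.

The *input* consists of a filtration $(\mathcal H_b)_{b\le N}$, of $\mathcal H_b$-measurable confidences $a^j_b\in[0,1]$, and of random counts $B^j_b\in\{0,\dots,\tau\}$, for $j=1,2$. Draw independent $C_{b,k}\sim\mathrm{Bin}(3m,u_k)$. In block $b$, stream $j$ is a uniformly random arrangement of:

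- $m$ silent days (level $0$);
- for $0<k<M$, $3m$ days of confidence $u_k$, with $C_{b,k}$ hits (level $k$);
- $\tau$ days of confidence $a^j_b$, with $B^j_b$ hits (level $M$).

Stream $j$ is honest if, given $(a^j_b)_b$, the counts $B^j_b$ are independent with laws $\mathrm{Bin}(\tau,a^j_b)$.

Let $\mathcal G$ be the event that all the $|B^j_b-\tau c_*|$ and $|C_{b,k}-3mu_k|$ are at most $\eta m$. Outside $\mathcal G$, arrange the two streams independently. On $\mathcal G$, give them the same hits, and arrange the following days uniformly at random, where $\Phi_b=B^2_b-B^1_b$.

| Type (levels of streams 1, 2) | Range | Days | Hits |
|---|---|---|---|
| $(k,k+1)$ | $0\le k<M$ | $m$ | $x_k+\Phi_b$ |
| $(k+1,k)$ | $0\le k<M$ | $m$ | $x_k$ |
| $(k,k)$ | $0<k<M$ | $m$ | $C_{b,k}-x_k-x_{k-1}-\Phi_b$ |
| $(M,M)$ | | $\tau-m$ | $B^1_b-x_{M-1}$ |

On $\mathcal G$, each ratio of hits to days lies within $3\delta+3\eta\le1-c_*$ of $[1/2,c_*]$, so the table is feasible. Adding its rows gives the prescribed counts for both streams.

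**Lemma 4.** *Consider any rule that sees the forecasts of these two streams and, during block $b$, also knows $\mathcal H_b$. For any indices $j_b\in\{1,2\}$ determined by the whole input,*
$$\mathbb E\sum_b\sum_{t\in b}\big(S(A_t,\xi_t)-S(F^{j_b}_t,\xi_t)\big)\ge g(c_*)\,\mathbb E\sum_b(B^{j_b}_b-B^1_b)-C\sum_b\mathrm{err}_b-Cn^2\,\mathbb P(\mathcal G^c),$$
*where $C$ depends only on $S$ and $c_*$, and*
$$\mathrm{err}_b=\frac mM+\mathbb E\big[\mathbb E[\Phi_b\mid\mathcal H_b]^2\big]+\sum_{j=1}^2\mathbb E\Big[\tau(a^j_b-c_*)^2+\frac{(B^j_b-\tau c_*)^2}\tau\Big].$$

*Proof.* Draw the arrangement $\Pi$ of the types independently of everything else, and then place the hits uniformly within each type. Let $\rho_t$ be the ratio of hits to days for the type of day $t$. The table defines it even outside $\mathcal G$, and $|\rho_t|\le Cn$. Let $\bar u_t=u_k$, where $k$ is the first level of that type.

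The guesses $G_t$ of stream 1 are fair independent bits, independent of the input, of $\Pi$ and of the streams. On $\mathcal G$, for $t$ in block $b$, $A_t$ coincides with a function $\tilde A_t$ of $\mathcal H_b$, $\Pi$, the guesses and the seed. Let $\alpha_t(r)$ be the average of
$$rS(\tilde A_t,G_t)+(1-r)S(\tilde A_t,1-G_t)$$
over the guesses and the seed. By propriety, (5) applies to $\alpha_t$. With $r_t=\mathbb E[\rho_t\mid\mathcal H_b,\Pi]$,
$$\mathbb E S(A_t,\xi_t)+Cn\,\mathbb P(\mathcal G^c)\ge\mathbb E\alpha_t(\rho_t)=\mathbb E\alpha_t(r_t)\ge\mathbb E s(\bar u_t,\rho_t)-\mathbb E d(\bar u_t,r_t).$$

We have $\sum_{t\in b}s(\bar u_t,\rho_t)=\Lambda_b+\tau s(c_*,B^1_b/\tau)$, where $\Lambda_b$ is the score at the levels below $M$, common to both streams. By (5), the score of stream $j$ in the block is at most
$$\Lambda_b+\tau s(c_*,B^j_b/\tau)+\tau d(a^j_b,B^j_b/\tau).$$
Subtracting produces the term $g(c_*)(B^j_b-B^1_b)$, and (6) bounds $\tau d(a^j_b,B^j_b/\tau)$.

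It remains to bound $\sum_{t\in b}d(\bar u_t,r_t)$. Put $\varphi=|\mathbb E[\Phi_b\mid\mathcal H_b]|$ and $\omega=3\delta+\varphi/m$. For the types other than $(M,M)$, we have $|r_t-\bar u_t|\le\omega$. As $g$ is monotone and bounded, these types contribute at most
$$3m\omega\sum_{k=0}^M\big(g(u_k+\omega)-g(u_k-\omega)\big)\le Cm\omega^2/\delta\le C(m/M+\varphi^2).$$
For the type $(M,M)$, we have $(\tau-m)|r_t-c_*|\le|\mathbb E[B^1_b\mid\mathcal H_b]-\tau c_*|+2m\delta$. By (6), its expected contribution is at most $C\,\mathrm{err}_b$. □

**Lemma 5.** *With $v=\sqrt{c_*(1-c_*)}$,*
$$\liminf_{n\to\infty}\frac{\underline V_n(2)}{\sqrt n\,\log n}\ge\frac{v\,g(c_*)}{\pi\sqrt{2\pi}} .$$

*Proof.* Fix $\epsilon\in(0,1/2)$, on which constants may depend, and put $\lambda=\sqrt{1-\epsilon^2}$. Take
$$\tau=\lfloor n^{1/2+\epsilon}\rfloor,\qquad m=\lfloor n^{1/4+2\epsilon/3}\rfloor,\qquad M=\lfloor n^{1/4}\rfloor,$$
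and as many blocks as fit. Then $N\sim n^{1/2-\epsilon}$ and $N\tau\sim n$.

Let $K$ be the $N\times N$ matrix with zero diagonal and $K_{ba}=1/(\pi(b-a))$. Hilbert's inequality states that its operator norm is at most $1$. Let $K_-$ be its lower triangular part. With $\nu,\nu',\zeta$ independent standard Gaussian vectors, define
$$\gamma=K\nu+(I-KK^\top)^{1/2}\nu',\qquad\theta=K_-\nu,\qquad\mathcal H_b=\sigma(\zeta,\nu_1,\dots,\nu_{b-1}).$$
Then $\gamma$ is standard Gaussian and $\mathbb E[\gamma_b\mid\mathcal H_b]=\theta_b$. The sum $\sum_b\gamma_b$ has standard deviation $\sqrt N$. In contrast, the sum of the predictions,
$$\sum_b\theta_b=\frac1\pi\sum_a\nu_a\sum_{k\le N-a}\frac1k,$$
has standard deviation equivalent to $\pi^{-1}\sqrt N\log N$.

For $j=1,2$, set
$$\gamma^j=-(-1)^j\lambda\gamma+\epsilon\zeta,\qquad y^j=(-1)^j\lambda\theta+\frac{\lambda^2}\epsilon K_-K^\top\zeta .$$
The vector $\gamma^j$ is standard Gaussian. Since $\mathbb E[\theta\gamma^\top]=K_-K^\top$, it is uncorrelated with $y^j$, hence independent of it. The coordinates of $y^j$ have bounded variances, because the rows of $K_-$ have norm at most $1$.

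Let $a^j_b$ be $c_*+vy^j_b/\sqrt\tau$ clipped to $[0,1]$. Let $B^j_b$ be the image of $\gamma^j_b$ under the nondecreasing map that sends $\mathcal N(0,1)$ to $\mathrm{Bin}(\tau,a^j_b)$. By the independence just noted, both streams are honest.

We use the following result of Rio (2009). For a sum of independent centred variables $U_i$ with total variance $1$, the squared quadratic Wasserstein distance to $\mathcal N(0,1)$ is at most $C\sum_i\mathbb EU_i^4$. The monotone coupling attains this distance, so
$$\Big\|B^j_b-\tau a^j_b-\sqrt{\tau a^j_b(1-a^j_b)}\;\gamma^j_b\Big\|_2\le C .$$
Clipping changes $\tau a^j_b$ by at most $C(y^j_b)^2$, and replacing the square root by $v\sqrt\tau$ costs at most $C|y^j_b\gamma^j_b|$. Hence $B^j_b=\tau c_*+v\sqrt\tau\,(y^j_b+\gamma^j_b)+O_{L^2}(1)$, and
$$\Phi_b=2\lambda v\sqrt\tau\,(\theta_b-\gamma_b)+O_{L^2}(1).$$
Thus $\mathbb E[\Phi_b\mid\mathcal H_b]=O_{L^2}(1)$ and $\sum_b\mathrm{err}_b=O(Nm/M)=o(\sqrt n)$. Since $m/\sqrt\tau\sim n^{\epsilon/6}$, Gaussian and Hoeffding tail bounds give $n^2\mathbb P(\mathcal G^c)\to0$.

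Apply Lemma 4 with every $j_b$ equal to the index that maximizes $\sum_bB^j_b$. Every rule has expected regret at least
$$g(c_*)\,\mathbb E\Big(\sum_b\Phi_b\Big)_+-o(\sqrt n)=(1+o(1))\,\frac{2\lambda v\,g(c_*)}{\pi\sqrt{2\pi}}\,\Big(\frac12-\epsilon\Big)\sqrt n\,\log n .$$
Let $\epsilon\to0$. □

**Lemma 6.** *There exist $c,c_0,C_1>0$ such that, for large $n$ and integers $N$ with $\log^2n\le N\le c_0\sqrt n$, we have $\underline V_n(J)\ge cN\sqrt n$ whenever $\log J\ge C_1N$.*

*Proof.* Take $\tau=\lfloor n/2N\rfloor$, $m=\lceil2\sqrt n/\eta\rceil$ and $M$ a large constant. Then choose $c_0$ so that $3Mm\le\tau$. Set $a^j_b=c_*$.

In each block, a fair independent coin $j_b\in\{1,2\}$ designates a regular stream, whose count is $\mathrm{Bin}(\tau,c_*)$. The other stream has the low count $B_0=\lfloor\tau c_*-\sqrt n\rfloor$. Let $\mathcal H_b=\sigma(j_1,\dots,j_{b-1})$.

By symmetry $\mathbb E[\Phi_b\mid\mathcal H_b]=0$. Since $\tau\ge3M\sqrt n$, we have $\mathrm{err}_b\le C\sqrt n/M$, with $C$ independent of $M$. Hoeffding's inequality and $N\ge\log^2n$ give $n^2\mathbb P(\mathcal G^c)\to0$.

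For each $\sigma\in\{1,2\}^N$, form a stream that follows stream $\sigma_b$ in block $b$, and stays silent after the first block with $\sigma_b\ne j_b$. In block $b$, these $2^N$ forecasts are determined by $\mathcal H_b$ and the two basic streams. One of them follows $j_b$ throughout. For $M$ large enough, Lemma 4 shows that every rule has expected regret at least $g(c_*)N\sqrt n/4$ against this family.

These streams share a law $P$ that is not honest. We repair this by adding experts. Let $P^\circ$ be the law obtained by replacing the low count, which occurs at most once, with a binomial count. Then $P^\circ$ is honest, and $P\le DP^\circ$ with
$$D=\frac1{\mathbb P(\mathrm{Bin}(\tau,c_*)=B_0)}\le(\tau+1)\exp\Big(\frac{(\sqrt n+1)^2}{\tau c_*(1-c_*)}\Big)\le e^{CN}.$$
Take $\Gamma=\lceil nD\rceil$ groups of $2^N$ experts, and put $\mu=(n-1)/\Gamma$.

- With probability $1-1/n$, one uniformly chosen group plays the family above and all other experts are silent.
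- With probability $1/n$, all experts play one common stream of law $(1+\mu)P^\circ-\mu P$. This is a probability measure because $\mu D\le1$.

In the law of any given expert, the terms in $P$ cancel, since $(1-1/n)/\Gamma=\mu/n$. What remains is a mixture of $P^\circ$ and of permanent silence, so every expert is honest.

The rare case lowers the expected regret by at most $1$. There are $2^N\Gamma\le e^{C_1N}$ experts, and any further experts can be duplicates. □

*Proof of the lower bounds in Theorems 2 and 3.* Assume first that $\log J\le\sqrt n$, and let $k=\lfloor\log_2J\rfloor$. Run $k$ independent instances from Lemma 5 one after another, each of length $\lfloor n/k\rfloor$. Use one expert for each of the $2^k$ ways of choosing a stream in every instance. These experts are ideal and the regrets add up, so for large $n$,
$$\underline V_n(J)\ge ck\sqrt{n/k}\,\log(n/k)\ge c\sqrt{n\log J}\,\log n .$$

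If $\log J\le2C_1\log^2n$, this is also at least $c\sqrt n\log J$. Otherwise, Lemma 6 with $N=\lfloor\min(C_1^{-1}\log J,\,c_0\sqrt n)\rfloor$ gives that bound. For $\log J>\sqrt n$, monotonicity in $J$ gives $\underline V_n(J)\ge cn$. This proves Theorem 2 for $T=1$.

For general $T$, repeat each round $T$ times. Put $Y_{t+T}=\xi_{\lceil t/T\rceil}$, let $Y_1,\dots,Y_T$ be constant, and give each expert at time $t$ its information of round $\lceil t/T\rceil$. This is an instance of Model 1 with lead time $T$. On each residue class, a blind rule is a blind rule for the original instance. Hence
$$V_n(J,T)\ge T\,\underline V_{\lfloor n/T\rfloor}(J),$$
which completes the proof of Theorem 2.

For the Brier score, $g(c)=2c-1$. The choice $c_*=(1+2^{-1/2})/2$ gives $v\,g(c_*)=1/4$. The constant in Lemma 5 is then $(32\pi^3)^{-1/2}$, which completes the proof of Theorem 3. □

## References

Abernethy, J., Agarwal, A., Bartlett, P. L., and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. In *Conference on Learning Theory*.

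Arieli, I., Babichenko, Y., and Smorodinsky, R. (2018). Robust forecast aggregation. *Proceedings of the National Academy of Sciences*, 115(52).

Babichenko, Y. and Garber, D. (2018). Learning of optimal forecast aggregation in partial evidence environments. arXiv:1802.07107.

Bousquet, O. and Warmuth, M. K. (2002). Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

De Meyer, B. (1998). The maximal variation of a bounded martingale and the central limit theorem. *Annales de l'I.H.P. Probabilités et Statistiques*, 34(1):49–59.

de Oliveira, H., Ishii, Y., and Lin, X. (2021). Robust aggregation of correlated information. arXiv:2106.00088, revised 2026.

Fichtenberger, H., Henzinger, M., and Upadhyay, J. (2023). Constant matters: Fine-grained error bound on differentially private continual observation. In *International Conference on Machine Learning*.

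Gneiting, T., Balabdaoui, F., and Raftery, A. E. (2007). Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society, Series B*, 69(2):243–268.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378.

Guo, X., Li, Y., and Mu, Y. (2026). Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68.

Liu, Y. and Helmbold, D. P. (2020). Online learning using only peer prediction. In *International Conference on Artificial Intelligence and Statistics*. arXiv:1910.04382.

Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276.

Modeste, T., Dombry, C., and Fougères, A.-L. Modeling and scoring dynamic probabilistic forecasts. Preprint.

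Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'I.H.P. Probabilités et Statistiques*, 45(3):802–817.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30.

van Handel, R. (2014). Ergodicity, decisions, and partial information. In *Séminaire de Probabilités XLVI*. Springer.

Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976.
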